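# Model reduction for linear systems with hysteresis switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known a priori error bounds for linear switched systems (LSS) assume that the full and the reduced model receive the same switching signal. We let each model switch according to its own output, through polyhedral thresholds with hysteresis. Suppose that the LSS is exponentially stable under arbitrary switching, and that its modes are controllable, share their output matrix, and have static gains of full row rank. Let a reduced model have a sufficiently small open-loop error $\varepsilon$ in the output and its derivative. Then every input below a fixed bound can be changed by $O(\varepsilon)$ so that the other model switches at exactly the same instants and its output stays $O(\varepsilon)$-close for all time. No transversality is assumed. For uniformly perturbed step inputs on a fixed, sufficiently fine grid, the distributions of the two switching signals on $[0,T)$ differ by $O(\varepsilon T)$ in total variation. Both results apply to an example in which the error for identical inputs reaches a fixed size within time $O(\log(1/\varepsilon))$. Finally, we bound $\varepsilon$ by the neglected Hankel singular values of an envelope system, provided these are small enough.

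**Keywords:** switched system, model reduction, output-dependent switching, hysteresis, backward error, balanced truncation

**AMS(MOS) subject classification:** 93C30, 93B11, 34A38, 93E03

## 1 Introduction

Thermostats, relays, and protection devices act when a measured quantity reaches a threshold. The switching instants of such a system are part of its solution. A surrogate model has to find them from its own output.

We study linear switched systems (LSS)

$$
\Sigma:\qquad \dot x=A_\sigma x+B_\sigma u,\qquad y=Cx,\qquad x(0)=0, \tag{1}
$$

with $A_i\in\mathbb R^{n\times n}$, $B_i\in\mathbb R^{n\times m}$ for $i=1,\dots,\ell$, and $C\in\mathbb R^{p\times n}$. The mode $\sigma(t)$ changes when $y$ reaches a threshold. Model order reduction (MOR) replaces (1) by a smaller system $\widetilde\Sigma$ of the same form, operated with the same thresholds.

For external switching signals there is a substantial error theory. It covers common Gramians [19], dwell times [10], Gramians of bilinear type [21], automata driven by external events [11], and descriptor systems [13]; see [12] for a recent application to optimal control. Schulze and Unger [24] exploit low-rank switching and reduce a linear time-invariant (LTI) *envelope system*. They also show that, under output-dependent switching, an arbitrarily accurate approximation may miss a switch. They conclude that error bounds cannot be expected in this case and restrict their theorem to external signals.

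**Example 1.1.** In [24, Example 5.3], a door between two rooms closes when the mean temperature $y$ of the unheated room rises to $0.5$ and opens when it falls to $0.2$. The full model has dimension $103$. A reduced model of order $10$ follows it closely, whereas one of order $6$ produces additional switches. The error bound of [24] applies to neither.

Several approaches address internally generated switching. Papadopoulos and Prandini [17] select the reduced order by simulating random inputs on a finite horizon. Moment matching [14, 23] reproduces steady-state responses to prescribed signal generators. Approximate simulation [8] enlarges the guards, which yields a nondeterministic model whose switching signals need not occur in the original one. We are not aware of an a priori bound that keeps the switching law unchanged and covers tangential contacts and unbounded horizons.

We obtain such a bound by measuring the *backward* error, that is, by asking how much the input must change for one model to reproduce a trajectory of the other. For hysteresis laws and bounded inputs, our results are as follows.

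1. The error for identical inputs can reach a fixed size within time $O(\log(1/\varepsilon))$ on a whole ball of inputs, where $\varepsilon$ is the open-loop error (Example 2.2).
2. Under stability, controllability of the modes, and a rank condition on the static gains, the backward error is $O(\varepsilon)$ for small $\varepsilon$. It is uniform in time, and all switching instants agree exactly (Theorem 3.4). The rank condition cannot be omitted (Example 2.4).
3. Under the same hypotheses, the change of input loses almost no volume. For uniformly perturbed step inputs on a fine grid, this gives an $O(\varepsilon T)$ bound in total variation and a multiplicative bound for rare events (Theorem 4.2).
4. Balanced truncation of an envelope system turns both results into a priori bounds once the neglected Hankel singular values are small enough (Corollary 5.2). Neither quadratic stability nor the small-gain condition of [24] is needed.

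The second statement is of shadowing type [20]. Its proof moves toward a strictly feasible point, as in Robinson's error bound for convex inequalities [22] and in the construction of neighboring feasible trajectories [6]. The third statement rests on a formula of Kac–Rice type [2, 3].

## Notation

The symbol $|\cdot|$ denotes the maximum norm for values of the input $u$ and the Euclidean norm for all other vectors. Matrix norms are the induced ones. For a Lipschitz function $f$ on an interval $I$ we set

$$
\|f\|_{*,I}=\max\{\|f\|_{\mathcal L_\infty(I)},\|\dot f\|_{\mathcal L_\infty(I)}\},
$$

and we omit $I=[0,\infty)$. Switching signals are right-continuous and have finitely many jumps on bounded intervals. The transfer function of mode $i$ is $H_i(s)=C(sI-A_i)^{-1}B_i$. Quantities that belong to $\widetilde\Sigma$ carry a tilde.

## 2 Problem setting and motivation

For a prescribed switching signal $\sigma$, let $\mathcal G_\sigma$ be the linear map $u\mapsto y$ defined by (1). The *gain* and the *open-loop error* are

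$$
\|\Sigma\|=\sup_{\sigma,\ \|u\|_\infty\le1}\|\mathcal G_\sigma u\|_*,
\qquad
\|\Sigma-\widetilde\Sigma\|=\sup_{\sigma,\ \|u\|_\infty\le1}\|\mathcal G_\sigma u-\widetilde{\mathcal G}_\sigma u\|_* .
$$

**Definition 2.1 (Hysteresis law).** A *hysteresis law* consists of an initial mode $i_0$ and a finite set $E_i$ of *guards* for each mode $i$. A guard $e$ has a successor mode $e^+$ and an affine function $g_e(y)=c_e^Ty-\theta_e$ with $|c_e|=1$. We require constants $0<\gamma\le R$ with the following properties.

(i) All guards of mode $i_0$ satisfy $g_e(0)\le-\gamma$. If $e\in E_i$, $g_e(y)=0$, and no guard of mode $i$ is positive at $y$, then $g_{e'}(y)\le-\gamma$ for all $e'\in E_{e^+}$.

(ii) There are points $y^i$ and $y^e$, $e\in E_i$, with $|y^i|\le R$, $|y^e-y^i|\le R$, and

$$
g_e(y^i)\le-\gamma,\qquad g_e(y^e)=0,\qquad g_{e'}(y^e)\le-\gamma\quad\text{for }e'\in E_i\setminus\{e\}.
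$$

Condition (i) is the hysteresis gap. Condition (ii) says that the guards of a mode are the distinct facets of a polyhedron with nonempty interior.

In closed loop, a mode remains active until one of its guards vanishes, and then the successor takes over. Ties are resolved by a fixed ordering. This produces an *event sequence* $(t_j,e_j)_{j\ge1}$, which determines $\sigma$. With $t_0=0$, the guards of the mode entered at $t_{j-1}$ satisfy

$$
g_e(y(t))\le-\gamma+\|\Sigma\|\,\|u\|_\infty\,(t-t_{j-1}). \tag{2}
$$

Thus events do not accumulate if the gain is finite and the input is bounded.

The counterexample in [24] uses one specially chosen input. The next example shows that discarding exceptional inputs does not remove the difficulty. Its mechanism is the expansion near grazing known from impact oscillators [15].

**Example 2.2.** Let $m=\ell=2$ and $\dot x=-x+u_\sigma$, where $u_1,u_2$ are the components of $u$. The outputs of $\Sigma$ and $\widetilde\Sigma$ are $(1+\varepsilon)x$ and $\widetilde x$, with $0<\varepsilon\le0.01$, so that $\|\Sigma-\widetilde\Sigma\|\le2\varepsilon$. The initial mode $1$ ends at output $1$, and mode $2$ ends at output $-1$. In terms of the state, the thresholds are $\pm\theta$ with $\theta=1/(1+\varepsilon)$ and $\theta=1$, respectively. Consider the ball of inputs

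$$
u_i=v_i+\dot\psi_i+\psi_i,\qquad \psi_1=\tfrac14\sin\omega t,\quad \psi_2=\tfrac14\cos\omega t,\qquad v_1(t),\,-v_2(t)\in[2,4].
$$

Here $\omega$ is a large fixed number, and $c$ will denote absolute constants.

In mode $i$ the function $q=x-\psi_i$ solves $\dot q=-q+v_i$. It stays in $[-5/4,5/4]$ and moves monotonically with speed between $3/4$ and $6$. Each mode therefore lasts between $1/15$ and $4$ time units.

If mode $1$ ends at time $t$, comparison with the preceding maximum of $\psi_1$ gives $1/4-\psi_1(t)\le12\pi/\omega$. Hence $\omega t$ is within $c\,\omega^{-1/2}$ of $\pi/2$ modulo $2\pi$. For mode $2$ the same holds with $\pi$ in place of $\pi/2$. On these short intervals, the input of the ending mode has modulus at most $c\,\omega^{1/2}$, and that of the next mode is at most $-\omega/5$.

Variation of constants gives, with $i$ the active mode,

$$
\theta e^{t_1}=\int_0^{t_1}e^su_1\,ds,\qquad
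\pm\theta\,(e^{t_{j+1}}+e^{t_j})=\int_{t_j}^{t_{j+1}}e^su_i\,ds .
$$

Put $d_j=|t_j-\widetilde t_j|$. As long as these differences are at most $1/\omega$, corresponding events lie in the same short interval. Subtracting the identities for the two models then yields

$$
\varepsilon\le c\,\omega^{1/2}d_1,\qquad \omega d_j\le c\,(\omega^{1/2}d_{j+1}+d_j+\varepsilon).
$$

For large $\omega$, induction gives $d_{j+1}\ge2d_j$. So there is a first index $j=O(\log(1/\varepsilon))$ with $d_j>1/\omega$.

For a time $1/\omega$ after the earlier of these two events, the models are in different modes. During this time $x-\widetilde x$ changes, up to sign and a term $O(1/\omega)$, by the increment of $\psi_1-\psi_2$. As $\omega\to\infty$, that increment tends to $(\cos1-1\pm\sin1)/4$, whose modulus exceeds $0.095$. Consequently, for *every* input in the ball, $|y-\widetilde y|$ reaches $0.03$ within time $O(\log(1/\varepsilon))$.

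We therefore allow the two inputs to differ slightly. The following hypothesis, which Example 2.2 satisfies, will be sufficient.

**Assumption 2.3.** The LSS is uniformly exponentially stable under arbitrary switching, each pair $(A_i,B_i)$ is controllable, and each $H_i(0)$ has full row rank.

The last two conditions are generic if $m\ge p$. The first two alone do not suffice.

**Example 2.4.** Let both modes be $\ddot w+2\dot w+w=u$. The output is $\dot w+\varepsilon w$ for $\Sigma$ and $\dot w$ for $\widetilde\Sigma$, where $0<\varepsilon\le1$. The initial mode $1$ ends at output $-1$, and mode $2$ ends at output $0$. The trajectory

$$
w(t)=-3\sin^2(\pi t/2)\quad(t\le1),\qquad w(t)=-2-\cos(\varepsilon(t-1)/2)\quad(t\ge1)
$$

belongs to an input $u$ that is bounded independently of $\varepsilon$. The output of $\Sigma$ is negative for $t>0$ and reaches $-1$, so exactly one switch occurs.

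If $\widetilde\Sigma$ has the same switching signal for a bounded input $\widetilde u$, then $\widetilde w$ is eventually decreasing and converges. Hence $\|w-\widetilde w\|_\infty\ge1$. The kernel $te^{-t}$ has integral one, so $\|u-\widetilde u\|_\infty\ge1$ for every $\varepsilon$.

## 3 Steerability and backward error

Once an event sequence is fixed, the guards impose affine constraints on the input: one equality at each event, and inequalities in between. The model error may violate both kinds. We first move the input toward one that satisfies the inequalities with a margin, and then restore the equalities.

By (2), the inequalities are slack for a short time after each switch. This time can be used to steer the state. As a result, the corrections for different events do not accumulate.

Let $0<\tau\le1$. We call a switching signal *$\tau$-admissible* if its switching instants satisfy $t_j-t_{j-1}\ge2\tau$. Define

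$$
I_j=[t_{j-1}+\tau,t_j],\qquad \lambda_j(t)=\max\{0,\,1-(t_j-t)/\tau\}^2\quad(t\in I_j).
$$

If there are only $N$ switches, we add $I_{N+1}=[t_N+\tau,\infty)$ and $\lambda_{N+1}=0$. For each switching instant,

$$
\|\lambda_j\|_{*,I_j}\le2/\tau,\qquad 1-\lambda_j(t)\ge\min\{1,t_j-t\}. \tag{3}
$$

For a sequence $a=(a_j,b_j)_j$ in $\mathbb R^p\times\mathbb R^p$ we write $|a|=\sup_j\max\{|a_j|,|b_j|\}$.

**Definition 3.1 (Steerability).** A *$(\kappa,\delta)$-steering map* for a $\tau$-admissible signal $\sigma$ is a linear map $L$ from bounded sequences to inputs such that

$$
\|La\|_\infty\le\kappa|a|,\qquad
\|\mathcal G_\sigma La-a_j-\lambda_jb_j\|_{*,I_j}\le\delta|a|\quad\text{for all }j.
$$

A system is *steerable* if for all $\tau\in(0,1]$ and $\delta>0$ there is $\kappa>0$ such that every $\tau$-admissible signal has a $(\kappa,\delta)$-steering map that also satisfies $\|La\|_*\le\kappa|a|$.

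The definition involves only the maps $\mathcal G_\sigma$. It places no restriction on relative degrees and does not require stable zeros.

**Proposition 3.2.** *An LSS that satisfies Assumption 2.3 has finite gain and is steerable.*

*Proof.* The gain is finite by stability and $\dot y=CA_\sigma x+CB_\sigma u$. We assemble $La$ from finitely many shifted building blocks.

*Ramps.* Fix a mode $i$ and a right inverse $H^+$ of $H_i(0)$. The $p\times p$ kernel $h(t)=Ce^{A_it}B_iH^+$ has integral $I$. Its determinant $d$ with respect to convolution has integral one and is real analytic on $(0,\infty)$. Thus $d$ vanishes identically on no interval.

We claim that $v\mapsto h*v$ has dense range in $\mathcal L_2(0,\tau;\mathbb R^p)$. If $\psi$ is orthogonal to the range, then $\check\psi=\psi(\tau-\cdot)$ satisfies $h^T*\check\psi=0$ on $(0,\tau)$. Convolution with the adjugate gives $d*\check\psi=0$ there. By Titchmarsh's theorem [25], if a convolution vanishes on $(0,\tau)$, then its factors vanish almost everywhere on initial intervals whose lengths add up to at least $\tau$. Hence $\psi=0$.

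For a basis vector $b$, choose $v$ such that $h*v$ is close to the constant $2b/\tau^2$. The input $H^+\int_0^t(t-s)v(s)\,ds$ is Lipschitz and vanishes at $0$. Its response from the zero state is the double integral of $h*v$, which is as close to $(t/\tau)^2b$ in $\|\cdot\|_{*,[0,\tau]}$ as we wish. Linear extension gives ramp inputs with error at most $\delta|b|$ for all $b$.

*The intervals $I_j$.* Let $i$ be the active mode. Take the constant input $H^+a_j$ with its equilibrium state, whose output is $a_j$. If $t_j$ exists, add the ramp input for $b_j$ and its state response, starting at $t_j-\tau$.

*The intervals $[t_{j-1},t_{j-1}+\tau]$.* The state and the input are now prescribed at both ends, with zero values at $t_0$. Interpolate the input linearly. By controllability we can add a smooth input, compactly supported in the open interval, that produces the prescribed final state.

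These boundary data are linear in $(a_{j-1},b_{j-1},a_j)$ and otherwise depend only on the two modes involved. We choose the added input on a basis and extend linearly. The resulting input is continuous, and its size and Lipschitz constant are bounded by $\kappa|a|$ with $\kappa$ independent of $\sigma$. ∎

Fix a hysteresis law, an input bound $U>0$, and numbers $\Gamma\ge1$ and $\kappa,\varepsilon>0$. Set

$$
\tau=\min\Big\{1,\frac{\gamma}{2\Gamma U}\Big\},\quad
\delta=\frac{\gamma\tau}{24R},\quad
\rho=\frac{24U\varepsilon}{\gamma\tau},\quad
K=U+\frac{24\,\Gamma U(U+2\kappa R)}{\gamma\tau}. \tag{4}
$$

**Proposition 3.3.** *Let $\|\Sigma\|,\|\widetilde\Sigma\|\le\Gamma$ and $\|\Sigma-\widetilde\Sigma\|\le\varepsilon$, where $\rho\le1/2$ and $K\varepsilon<\gamma/2$. Suppose that $\widetilde\Sigma$ has a $(\kappa,\delta)$-steering map for every $\tau$-admissible signal. Let $0<T\le\infty$.*

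*Then for every $u$ with $\|u\|_\infty\le U$ there is an input $\widetilde u$ such that the closed loops of $\Sigma$ with $u$ and of $\widetilde\Sigma$ with $\widetilde u$ have the same event sequence on $[0,T)$, and*

$$
\|u-\widetilde u\|_\infty\le K\varepsilon,\qquad \|y-\widetilde y\|_{*,[0,T)}\le K\varepsilon .
$$

*Proof.* Let $(t_j,e_j)$ be the events of $\Sigma$ in $[0,T)$, and let $\sigma$ be the signal with exactly these switches. Put $y=\mathcal G_\sigma u$. By (2), $\sigma$ is $\tau$-admissible, and the guards of the active mode satisfy

$$
g_e(y(t))\le-\gamma/2\qquad\text{on }[t_{j-1},t_{j-1}+\tau]. \tag{5}
$$

Let $L$ be the steering map of $\widetilde\Sigma$ for $\sigma$.

*Step 1: the equalities.* Define $Sf=(c_{e_j}^Tf(t_j))_j$ and $\theta=(\theta_{e_j})_j$, so that $Sy=\theta$. For a bounded scalar sequence $\beta$ let $J\beta=L\big((0,\beta_jc_{e_j})_j\big)$, with the entry $(0,0)$ on a final unbounded interval. Since $\lambda_j(t_j)=1$, we have $\|S\widetilde{\mathcal G}_\sigma J-I\|\le\delta\le1/2$ in the supremum norm. Hence $X=J(S\widetilde{\mathcal G}_\sigma J)^{-1}$ exists, and (3) gives

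$$
S\widetilde{\mathcal G}_\sigma X=I,\qquad
\|X\beta\|_\infty\le2\kappa\|\beta\|_\infty,\qquad
\|\widetilde{\mathcal G}_\sigma X\beta\|_{*,I_j}\le\frac5\tau\|\beta\|_\infty. \tag{6}
$$

The last estimate does not contain $\kappa$, which allows $\delta$ to be fixed before $\kappa$.

*Step 2: the new input.* Let $i$ be the mode entered at $t_{j-1}$. Put $a_j=y^i$ and $b_j=y^{e_j}-y^i$, with $b_j=0$ on a final unbounded interval. Write $\varphi=a_j+\lambda_jb_j$ on $I_j$. Definition 2.1(ii) and (3) give

$$
g_{e_j}(\varphi(t))\le-\gamma\min\{1,t_j-t\},\qquad S\varphi=\theta, \tag{7}
$$

and $g_e(\varphi)\le-\gamma$ for all other guards of mode $i$. Define

$$
u'=(1-\rho)u+\rho La,\qquad
\widetilde u=u'+X\big(\theta-S\widetilde{\mathcal G}_\sigma u'\big),\qquad
\widetilde y=\widetilde{\mathcal G}_\sigma\widetilde u. \tag{8}
$$

On each $I_j$ we have $\widetilde{\mathcal G}_\sigma u'=(1-\rho)y+\rho\varphi+f$ with

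$$
\|f\|_{*,I_j}\le\varepsilon U+\rho\delta R=\rho\gamma\tau/12 .
$$

In particular $\theta-S\widetilde{\mathcal G}_\sigma u'=-Sf$. By (6),

$$
\widetilde y=(1-\rho)y+\rho\varphi+\widehat f\ \text{ on }I_j,\qquad
S\widehat f=0,\qquad \|\widehat f\|_{*,I_j}\le\rho\gamma/2. \tag{9}
$$

Moreover,

$$
\|\widetilde u-u\|_\infty\le\rho\,(U+\kappa R+\kappa\gamma\tau/6)\le\rho\,(U+2\kappa R)\le K\varepsilon,
$$

$$
\|\widetilde y-y\|_*\le\varepsilon U+\Gamma\rho\,(U+2\kappa R)=K\varepsilon .
$$

*Step 3: the inequalities.* We consider only times in $[0,T)$. On $[t_{j-1},t_{j-1}+\tau]$, all guards of the active mode are negative at $\widetilde y$, by (5) and $K\varepsilon<\gamma/2$.

On $I_j$ these guards are nonpositive at $y$. For each of them other than $e_j$, (9) gives $g_e(\widetilde y)\le-\rho\gamma/2$. The function $c_{e_j}^T\widehat f$ vanishes at $t_j$, so its modulus is at most $(\rho\gamma/2)\min\{1,t_j-t\}$. Together with (7), this gives

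$$
g_{e_j}(\widetilde y(t))\le(1-\rho)\,g_{e_j}(y(t))-\frac{\rho\gamma}{2}\min\{1,t_j-t\},\qquad g_{e_j}(\widetilde y(t_j))=0. \tag{10}
$$

Thus no guard vanishes before $t_j$, and $e_j$ is the only one that vanishes at $t_j$. On a final interval no guard vanishes. By induction over $j$, the function $\widetilde y$ is the closed-loop output of $\widetilde\Sigma$, with the required events. ∎

Steering maps survive small perturbations of the system. This leads to the main result.

**Theorem 3.4.** *Fix a hysteresis law and $U>0$. Let $\Sigma_0$ satisfy Assumption 2.3 or, more generally, be steerable with finite gain. Then there are $\varepsilon_0,K>0$ with the following property. Let $\Sigma$ and $\widetilde\Sigma$ be LSS of arbitrary dimensions with*

$$
\|\Sigma-\Sigma_0\|\le\varepsilon_0,\qquad \|\widetilde\Sigma-\Sigma_0\|\le\varepsilon_0,\qquad \|\Sigma-\widetilde\Sigma\|\le\varepsilon,\qquad 0<\varepsilon\le2\varepsilon_0 .
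$$

*For every input $u$ with $\|u\|_\infty\le U$ there is an input $\widetilde u$ such that the closed loops of $\Sigma$ with $u$ and of $\widetilde\Sigma$ with $\widetilde u$ satisfy, on $[0,\infty)$,*

$$
\widetilde\sigma=\sigma,\qquad \|u-\widetilde u\|_\infty\le K\varepsilon,\qquad \|y-\widetilde y\|_*\le K\varepsilon .
$$

*The same holds with the two models interchanged.*

*Proof.* Put $\Gamma=\|\Sigma_0\|+1$, and take $\tau$ and $\delta$ from (4). Let $\kappa$ be the constant of $\Sigma_0$ in Definition 3.1 for $\tau$ and $\delta/3$, and take $K$ from (4). Choose $\varepsilon_0\le\min\{1,\delta/(3\kappa)\}$ so small that $\varepsilon\le2\varepsilon_0$ implies $\rho\le1/2$ and $K\varepsilon<\gamma/2$.

Both models have gain at most $\Gamma$. The steering maps of $\Sigma_0$ are $(\kappa,2\delta/3)$-steering maps for both. Proposition 3.3 therefore applies in either direction. ∎

One may take $\Sigma_0=\Sigma$. The separate reference system shows that one pair of constants serves a whole ball of models of all dimensions, controllable or not.

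**Remark 3.5.** The linear rate cannot be improved in general. If $u$ is so small that no guard is reached, then $\sigma$ is constant, and any $\widetilde u$ with the same switching signal satisfies

$$
\|(\mathcal G_\sigma-\widetilde{\mathcal G}_\sigma)u\|_*\le\|y-\widetilde y\|_*+\Gamma\|u-\widetilde u\|_\infty .
$$

**Remark 3.6.** Consider a cost that is $1$-Lipschitz in $(u,y)$ for the supremum norm and depends on $\sigma$ in any way. It may count switches or forbid certain mode sequences. Let $V(U')$ and $\widetilde V(U')$ be the optimal closed-loop values over $\|u\|_\infty\le U'$. For $U'\le U$, Theorem 3.4 gives $V(U'+K\varepsilon)\le\widetilde V(U')+K\varepsilon$, and the same with $V$ and $\widetilde V$ interchanged.

## 4 Random inputs

Theorem 3.4 does not exclude that typical trajectories of one model correspond to exceptional trajectories of the other. We now rule this out by showing that the map (8) loses almost no volume.

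Let $T$ be a multiple of a step size $\Delta$. We identify the inputs on $[0,T)$ that are constant on each $[k\Delta,(k+1)\Delta)$ with $\mathbb R^D$, where $D=mT/\Delta$. The pair consisting of the event sequence and the output on $[0,T)$ is called a *run*. It is a Borel function of the input, since it is defined by successive first hitting times of closed sets.

Fix a sequence of consecutive guards $e=(e_1,\dots,e_N)$. Times $t=(t_1,\dots,t_N)$ with $0<t_1<\dots<t_N<T$ then determine a signal $\sigma$ and a matrix $G(t)=S\mathcal G_\sigma\in\mathbb R^{N\times D}$. Let $\Omega$ be the open set on which $G(t)$ has rank $N$.

For $t\in\Omega$, let $\mu_t$ be the surface measure on $\{u:G(t)u=\theta\}$ divided by $\det(G(t)G(t)^T)^{1/2}$. In any linear coordinates $u=X\beta+Yz$ with $G(t)X$ invertible, this affine space is parametrized by $z$, and

$$
d\mu_t=\frac{|\det[X\ \ Y]|}{|\det G(t)X|}\,dz. \tag{11}
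$$

Finally, $v_j=c_{e_j}^T\dot y(t_j^-)\ge0$ denotes the speed at which a run reaches its $j$th guard.

**Lemma 4.1.** *Let $\mathcal V\subset\mathbb R^D$ be a Borel set of inputs whose runs have the guards $e$ and event times in $\Omega$. Let $\mathcal V_t$ be the part with event times $t$. Then*

$$
\operatorname{vol}\mathcal V=\int_\Omega\int_{\mathcal V_t}v_1\cdots v_N\,d\mu_t\,dt .
$$

*Proof.* By variation of constants, $G$ is locally Lipschitz. It is continuously differentiable where no $t_j$ is a grid point. The $j$th component of $G(t)u$ does not depend on $t_k$ for $k>j$, and its derivative with respect to $t_j$ is $c_{e_j}^T\dot y(t_j^-)$. Hence $\det\partial_t(G(t)u)=v_1\cdots v_N$ for $u\in\mathcal V_t$.

Near a point of $\Omega$, order the coordinates as $u=(\beta,z)$ such that $G=[G_1\ \ G_2]$ with $G_1$ invertible. The map

$$
(t,z)\mapsto u(t,z)=\big(G_1(t)^{-1}(\theta-G_2(t)z),\,z\big)
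$$

is locally Lipschitz. It is injective on the Borel set where $u(t,z)\in\mathcal V_t$, because an input determines its event times. By implicit differentiation, its Jacobian has modulus $v_1\cdots v_N/|\det G_1|$ almost everywhere on that set.

By the area formula [5], the volume of an injective Lipschitz image equals the integral of the modulus of the Jacobian. Together with (11), this proves the identity locally. A countable Borel partition of $\Omega$ completes the proof. ∎

For a nominal input $u_0\in\mathbb R^D$ and $\eta>0$, let $u$ be uniformly distributed on the cube $\|u-u_0\|_\infty\le\eta$. We write $P_\eta$ and $\widetilde P_\eta$ for the distributions of the runs of $\Sigma$ and $\widetilde\Sigma$.

**Theorem 4.2.** *In the situation of Theorem 3.4 there are $\Delta_0,K'>0$, depending only on $\Sigma_0$, the law, and $U$, such that the following holds. Let $\Delta\le\Delta_0$ and $\|u_0\|_\infty+\eta\le U$, and put*

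$$
\zeta=\frac{K'm}{\eta\Delta}\,\varepsilon T .
$$

*(a) Let $\mathcal A,\mathcal A'$ be Borel sets of runs. Suppose that $\mathcal A'$ contains every run that has the same events as a run in $\mathcal A$ and whose output is uniformly within $K\varepsilon$ of the output of that run. Then*

$$
P_\eta(\mathcal A)\le e^{\zeta}\,\widetilde P_{\eta+K\varepsilon}(\mathcal A').
$$

*(b) If the Borel set $\mathcal A$ depends only on the event sequence, then $|P_\eta(\mathcal A)-\widetilde P_\eta(\mathcal A)|\le2\zeta$.*

*Proof.* Keep the constants from the proof of Theorem 3.4 and put $\Delta_0=\delta/(3\Gamma\kappa)$. Replacing $La$ by its sample-and-hold version changes it by at most $\kappa\Delta|a|$. Hence $\widetilde\Sigma$ has $(\kappa,\delta)$-steering maps whose values are step functions. We use these in (8) and restrict all inputs to $[0,T)$. Note that $2\kappa\varepsilon\le4\delta/3\le1/2$.

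Let $\mathcal U$ consist of the inputs within $\eta$ of $u_0$ whose $\Sigma$-run lies in $\mathcal A$. Let $\widetilde{\mathcal U}$ consist of those within $\eta+K\varepsilon$ of $u_0$ whose $\widetilde\Sigma$-run lies in $\mathcal A'$.

Fix guards $e$ and times $t$ that occur for an input in $\mathcal U$, and let $\mathcal U_t$ and $\widetilde{\mathcal U}_t$ be the parts with these events. The objects $La$ and $X$ in (8) depend only on $(e,t)$. Thus (8) is an affine map $\Phi$, and $\Phi(\mathcal U_t)\subset\widetilde{\mathcal U}_t$ by Proposition 3.3.

By (6), $\widetilde G(t)X=I$ and $\|G(t)X-I\|\le2\kappa\varepsilon$ in the maximum norm. So $G(t)$ and $\widetilde G(t)$ both have rank $N\le D$. Every eigenvalue of $G(t)X$ is within $2\kappa\varepsilon$ of $1$, and therefore

$$
|\det G(t)X|\ge(1-2\kappa\varepsilon)^D .
$$

Let the columns of $Y$ be a basis of $\ker\widetilde G(t)$. In the coordinates $u=X\beta+Yz$, the map $\Phi$ sends $z$ to $(1-\rho)z$ plus a constant. By (11),

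$$
\widetilde\mu_t(\Phi(\mathcal B))=(1-\rho)^{D-N}\,|\det G(t)X|\,\mu_t(\mathcal B)
$$

for Borel subsets $\mathcal B$ of $\{G(t)u=\theta\}$. Taking left derivatives in (10) gives $\widetilde v_j\ge(1-\rho)v_j$. Hence

$$
\int_{\widetilde{\mathcal U}_t}\prod_j\widetilde v_j\,d\widetilde\mu_t
\ge(1-\rho)^D(1-2\kappa\varepsilon)^D\int_{\mathcal U_t}\prod_jv_j\,d\mu_t .
$$

We integrate over $t$ using Lemma 4.1 and sum over $e$. On inputs without events, $\Phi$ is a homothety with volume factor $(1-\rho)^D$. Since $1-s\ge e^{-2s}$ on $[0,1/2]$, we obtain

$$
\operatorname{vol}\widetilde{\mathcal U}\ge e^{-\zeta_1}\operatorname{vol}\mathcal U,\qquad \zeta_1=2D(\rho+2\kappa\varepsilon). \tag{12}
$$

The ratio of the volumes of the two cubes is at most $e^{\zeta_2}$, where $\zeta_2=DK\varepsilon/\eta$. As $\eta\le U$, we have $\zeta_1+\zeta_2\le\zeta$ for

$$
K'=K+48U^2/(\gamma\tau)+4\kappa U .
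$$

This proves (a).

For (b), take $\mathcal A'=\mathcal A$ and divide (12) by $(2\eta)^D$. The part of $\widetilde{\mathcal U}$ outside the smaller cube contributes at most $e^{\zeta_2}-1$. Therefore

$$
P_\eta(\mathcal A)-\widetilde P_\eta(\mathcal A)\le\zeta_1+e^{\zeta_2}-1\le e^\zeta-1 .
$$

This is at most $2\zeta$ if $\zeta\le1$, and otherwise the claim is trivial. Passing to the complement of $\mathcal A$ gives the opposite inequality. ∎

In Example 2.2, choose the cube inside the given ball of inputs. Then every sample path of $\widetilde\Sigma$ is wrong within time $O(\log(1/\varepsilon))$, yet the distribution of its switching signal remains accurate up to times of order $1/\varepsilon$.

**Remark 4.3.** Part (a) has no additive term, so it bounds failure probabilities however small they are. It also reaches infinite horizons. Let $\mathcal A_T$ depend only on the switching signal; for instance, it may say that the mean switching frequency on $[0,T)$ lies outside a given interval. Suppose that $\widetilde P_{\eta+K\varepsilon}(\mathcal A_T)\le e^{-cT}$ for large $T$, with $c>K'm\varepsilon/(\eta\Delta)$. By the Borel–Cantelli lemma, almost surely only finitely many $\mathcal A_T$, $T\in\Delta\mathbb N$, occur for the full model.

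## 5 Envelope system and a priori bounds

It remains to construct reduced models with small open-loop error. Following [24], we write

$$
A_i=A_1+B_{\mathrm E}M_iZ,\qquad B_i=B_{\mathrm E}F_i .
$$

Such a factorization exists with $k=\sum_i\operatorname{rank}(A_i-A_1)$ rows in $Z$ and $\ell m+k$ columns in $B_{\mathrm E}$. With $q=C(I+A_1)x$ and $z=Zx$, system (1) becomes

$$
\dot x=A_1x+B_{\mathrm E}u_{\mathrm E},\qquad
u_{\mathrm E}=F_\sigma u+M_\sigma z,\qquad
\dot y+y=q+CB_{\mathrm E}u_{\mathrm E}. \tag{13}
$$

Our envelope system is the LTI map $u_{\mathrm E}\mapsto(q,z)$, with impulse response $h_{\mathrm E}$. It differs from the one in [24] by using $q$ in place of $y$, which gives control of $\dot y$.

We replace this map by an asymptotically stable, strictly proper approximation of order $r$ and keep the last two equations of (13). The result is an LSS $\widetilde\Sigma$ of the form (1) and of dimension $r+p$.

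Let $\chi$ be the supremum over $\sigma$ of the $\mathcal L_\infty$ gain from $w$ to $w+M_\sigma Zx$, where $\dot x=A_\sigma x+B_{\mathrm E}w$. It is finite under exponential stability. Put

$$
\alpha=\max_i\|F_i\|,\qquad \nu=\max_i\|M_i\|,\qquad
K_{\mathrm E}=4\alpha\chi\Big(1+\chi\nu\big(\|h_{\mathrm E}\|_{\mathcal L_1}+\|CB_{\mathrm E}\|\big)\Big).
$$

**Proposition 5.1.** *Let $A_1$ be asymptotically stable and $\chi<\infty$. If $\|h_{\mathrm E}-\widetilde h_{\mathrm E}\|_{\mathcal L_1}\le\epsilon_r$ and $2\chi\nu\epsilon_r\le1$, then $\|\Sigma-\widetilde\Sigma\|\le K_{\mathrm E}\epsilon_r$.*

*Let $\varsigma_1\ge\varsigma_2\ge\dots$ be the Hankel singular values of the envelope system. For balanced truncation with $\varsigma_r>\varsigma_{r+1}$ one may take*

$$
\epsilon_r=(8r+2)\sum_{j>r}\varsigma_j . \tag{14}
$$

*Proof.* Let $\mathcal E_q$ and $\mathcal E_z$ be the convolution operators from $u_{\mathrm E}$ to $q$ and $z$. Then $\|(I-M_\sigma\mathcal E_z)^{-1}\|\le\chi$, so $\|u_{\mathrm E}\|_\infty\le\alpha\chi\|u\|_\infty$. Moreover,

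$$
(I-M_\sigma\mathcal E_z)(\widetilde u_{\mathrm E}-u_{\mathrm E})=M_\sigma(\widetilde{\mathcal E}_z-\mathcal E_z)\widetilde u_{\mathrm E}.
$$

On every interval $[0,T]$ this gives $\|\widetilde u_{\mathrm E}-u_{\mathrm E}\|_\infty\le\chi\nu\epsilon_r\|\widetilde u_{\mathrm E}\|_\infty$, and thus $\|\widetilde u_{\mathrm E}\|_\infty\le2\alpha\chi\|u\|_\infty$. The difference $f=\widetilde y-y$ solves

$$
\dot f+f=(\widetilde{\mathcal E}_q-\mathcal E_q)\widetilde u_{\mathrm E}+(\mathcal E_q+CB_{\mathrm E})(\widetilde u_{\mathrm E}-u_{\mathrm E}),\qquad f(0)=0 .
$$

The right-hand side is bounded by $K_{\mathrm E}\epsilon_r\|u\|_\infty/2$, and the first claim follows.

An $\mathcal L_1$ estimate of the type (14) is due to Glover, Curtain, and Partington [9]; we include the argument. The truncated system is asymptotically stable, and its $\mathcal H_\infty$ error is at most $2\sum_{j>r}\varsigma_j$ [4, 7, 18]. This number also bounds the Hankel singular values $s_j$ of the error system [1]. Since the truncated Hankel operator has rank at most $r$, we have $s_j\le\varsigma_{j-r}$ for $j>2r$. Hence $\sum_js_j\le(4r+1)\sum_{j>r}\varsigma_j$.

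The Schmidt expansion reads $(h_{\mathrm E}-\widetilde h_{\mathrm E})(t+t')=\sum_js_jw_j(t)w_j'(t')^T$, with finitely many continuous functions of unit $\mathcal L_2$ norm. Setting $t'=t$ and integrating gives $\|h_{\mathrm E}-\widetilde h_{\mathrm E}\|_{\mathcal L_1}\le2\sum_js_j$. ∎

**Corollary 5.2.** *Fix a hysteresis law and $U>0$, and let $\Sigma_0$ and $\varepsilon_0$ be as in Theorem 3.4. Let $\Sigma$ be as in Proposition 5.1 with $\|\Sigma-\Sigma_0\|\le\varepsilon_0/2$; under Assumption 2.3 one may take $\Sigma=\Sigma_0$. Reduce its envelope system by balanced truncation with $\varsigma_r>\varsigma_{r+1}>0$. If the number (14) satisfies $2\chi\nu\epsilon_r\le1$ and $K_{\mathrm E}\epsilon_r\le\varepsilon_0/2$, then Theorems 3.4 and 4.2 hold for the reduced model of dimension $r+p$ with*

$$
\varepsilon=K_{\mathrm E}\,(8r+2)\sum_{j>r}\varsigma_j .
$$

*Proof.* Combine Proposition 5.1 with the triangle inequality. ∎

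The smallness conditions concern the truncation error only. The switching itself may be large.

## 6 Examples

**Example 6.1.** We return to Example 1.1, with switching at first contact and the finite volume matrices of [24, Appendix A]. The law satisfies Definition 2.1 with $\gamma=0.15$ and $R=y^1=y^2=0.35$.

Both matrices $A_i$ are tridiagonal with positive off-diagonal entries, and $B$ is a positive multiple of the first unit vector. Hence both modes are controllable.

All row sums of $A_i$ vanish except the last, which is negative. Let $\underline A$ be the entrywise minimum of $A_1$ and $A_2$. For $t>s$, the transition matrix satisfies $\Psi(t,s)\ge e^{\underline A(t-s)}>0$ entrywise. With $\mathbf 1$ the vector of ones,

$$
\mathbf 1-\Psi(s+1,s)\mathbf 1=-\int_s^{s+1}\Psi(s+1,t)A_{\sigma(t)}\mathbf 1\,dt\ge c\,\mathbf 1
$$

for some $c>0$ independent of $s$ and $\sigma$. Thus the maximum norm contracts uniformly under arbitrary switching. Finally, $-A_i^{-1}$ has positive entries, so $H_i(0)>0$.

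Assumption 2.3 holds, and the results above apply to all sufficiently accurate reduced models. Both modes have relative degree $54$, so a general Lipschitz output error could not be cancelled by inverting the plant.

**Example 6.2.** The constants can stay bounded as the dimension grows. Let $\Sigma_0$ be given by (13) on a Hilbert space. Suppose that $A_1$ is self-adjoint and negative definite with compact resolvent, and that $B_{\mathrm E}$, $Z$, $C$, and $CA_1$ are bounded. Suppose also that Assumption 2.3 holds with approximate controllability in place of controllability.

The proof of Proposition 3.2 carries over. Bounded perturbations of $A_1$ generate analytic semigroups [16]. Hence $h$ and its convolution determinant are holomorphic in a sector, and approximate controllability holds in every positive time.

The connecting inputs now reach the prescribed states only up to an error $\delta'|a|$, with $\delta'$ as small as we wish. These errors enter at times at least $2\tau$ apart and decay exponentially. Since $C$ and $CA_i$ are bounded, their total effect on each $I_j$ is $O(\delta')|a|$. So $\Sigma_0$ is steerable and has finite gain. Theorems 3.4 and 4.2 use only these two properties of the reference system.

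Let $\Sigma_n$ be the Galerkin model on the first $n$ eigenfunctions of $A_1$, with projection $\Pi_n$. Its envelope impulse response converges to $h_{\mathrm E}$ in $\mathcal L_1$ by dominated convergence, and $C\Pi_nB_{\mathrm E}\to CB_{\mathrm E}$. The first part of the proof of Proposition 5.1, with the additional term $C(\Pi_n-I)B_{\mathrm E}\widetilde u_{\mathrm E}$, gives $\|\Sigma_n-\Sigma_0\|\to0$. A Neumann series gives $\chi_n\le2\chi$ for large $n$.

Consequently, Corollary 5.2 holds for all large $n$ with constants independent of $n$.

## 7 Summary

Under hysteresis switching, a small open-loop error need not give a small error for identical inputs, even on a whole ball of inputs. Under Assumption 2.3 and for bounded inputs, it does give the following.

- Each model reproduces every switching signal of the other exactly, after a change of input proportional to the open-loop error. The bound is uniform in time and includes tangential contacts.
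- For uniformly perturbed step inputs on a fine grid, the total variation distance between the switching signals grows at most linearly with the horizon.
- Both bounds can be expressed through the Hankel singular values of one LTI system.

The analysis has these limitations.

- Laws without hysteresis, and hence sliding motions, are not covered. The guards must act on a mode-independent output without feedthrough, and Assumption 2.3 requires $m\ge p$.
- The modified input uses future switching instants, so it is not a causal controller.
- The constant $\kappa$ may be large for narrow hysteresis gaps. We have not evaluated it numerically, so we do not claim to certify the particular orders in Example 1.1.

Two questions remain open: whether backward error bounds hold in the presence of sliding, and whether smoother input distributions improve the factor $T$ in Theorem 4.2(b) to $\sqrt T$.
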